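\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\IC}{\nit{IC}}
\newcommand{\PNPlog}{P^{\nit{NP}(\log n)}}
\newcommand{\done}{\hfill\ensuremath{\Box}}

\title{Complexity of Consistent Query Answering under
Cardinality-Based Repairs: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistent Answers under Cardinality-Based Repairs}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A cardinality-based repair of a database is a consistent instance
reached from it by inserting or deleting as few tuples as possible. A
query is consistently true if it holds in all such repairs. Lopatenko
and Bertossi showed that deciding this is $\PNPlog$-complete in data
complexity, for denial constraints and conjunctions of ground
literals. We give a short proof of their theorem that assumes only the
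$\nit{NP}$-completeness of satisfiability. The tree of oracle calls of
a machine is written down as a list of clauses, and the database is
the table of occurrences of literals in that list. The lower bound
holds for one fixed ground atom and one ternary relation with two
functional dependencies, which together are equivalent to a single
denial constraint.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints may still contain
reliable information. In \emph{consistent query answering} (CQA), an
answer counts as reliable when it is returned by every \emph{repair},
that is, by every consistent instance as close as possible to the
given one \cite{abc99}. If the set of inserted and deleted tuples is
required to be minimal under inclusion, one speaks of
\emph{S-repairs}. If its size is required to be minimum, one speaks of
\emph{C-repairs} \cite{abc03,lb}.

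\begin{example}\label{ex:intro}
Let $R(\nit{Clause},\nit{Var},\nit{Lit})$ be subject to the functional
dependencies $\nit{Clause}\to\nit{Lit}$ and $\nit{Var}\to\nit{Lit}$.
The instance
\[
\{R(0,z,z),\ R(0,z,\neg z),\ R(1,y,y),\ R(2,y,\neg y),\ R(2,z,z)\}
\]
lists the literals of the clauses $C_0=z\vee\neg z$, $C_1=y$ and
$C_2=\neg y\vee z$. A consistent subset picks at most one literal from
each clause, and never picks two opposite literals. The only C-repair
is $\{R(0,z,z),R(1,y,y),R(2,z,z)\}$. Its tuple for the tautology $C_0$
displays the value that the other clauses force on $z$. The S-repair
$\{R(0,z,\neg z),R(1,y,y)\}$ does not display that value. \done
\end{example}

For denial constraints and ground atomic queries, CQA under S-repairs
takes polynomial time \cite{cm}. Lopatenko and Bertossi
\cite[Theorem~4]{lb} proved that under C-repairs it is
$\PNPlog$-complete, and that the same holds for conjunctions of ground
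literals. Their lower bound starts from Krentel's theorem that testing
whether the clique number of a graph is divisible by a given integer
is complete for this class \cite{krentel}. They build a block graph
that recognizes one value of the independence number, connect one
block for each multiple of the integer, and store the resulting graph
in a database whose edge tuples are protected by padding.

Hardness of membership in optimal independent sets, or vertex covers,
can be reached in other ways. Hemaspaandra, Spakowski and Vogel
\cite{hsv} derive it from the problem of comparing two vertex cover
numbers, building on work of Wagner \cite{wagner}. Creignou, Pichler
and Woltran \cite[Sections~3 and~4]{cpw} start from oracle machines,
and pass through lexicographically largest outputs, lexicographically
largest models, and models of maximum cardinality. On either route the
graph must still be turned into a database. Related bounds for
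C-repairs in the presence of ontologies appear in \cite{bbg,lmv}.

In Section~\ref{sec:main} we prove the theorem directly from the
definition of the class, using no previously known $\PNPlog$-complete
problem. The lower bound consists of two short lemmas. The first says
that, as in Example~\ref{ex:intro}, a C-repair yields an assignment
satisfying as many clauses as possible. The second gives a list of
clauses in which every such assignment sets $z$ to the verdict of an
oracle machine. All parts of this list can be optimized at the same
time. For that reason no part has to outweigh another, and no
lexicographic order or hierarchy of weights is needed.

The ingredients have precedents. The table in Example~\ref{ex:intro}
is the one used by Livshits and Kimelfeld \cite[Lemma~9]{lk} to show
that computing a C-repair is $\nit{NP}$-hard (see also
\cite{gvs,lkr}). It is a relational form of Karp's reduction from
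satisfiability to clique \cite{karp}. Unfolding logarithmically many
oracle calls into a tree is standard \cite{beigel}. The clauses that
enforce a correct oracle answer are a propositional version of the
query Hamiltonian of Ambainis \cite{ambainis}, in the non-adaptive
form due to Gharibian, Piddock and Yirka \cite{gpy}. The latter
authors encode the rest of the computation by a Cook--Levin
construction; here one clause per leaf of the tree is enough. The
upper bound is the usual binary search. Our contribution is the short
proof obtained by combining these ideas. It also gives hardness for
functional dependencies, for which \cite{lb} states only the upper
bound.

Throughout, we measure data complexity: the schema, the constraints
and the query are fixed. A language is in $\PNPlog$ if some
deterministic polynomial-time machine decides it with $O(\log n)$
calls to an $\nit{NP}$ oracle on inputs of length $n$. Hardness refers
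to polynomial-time many-one reductions. The only result used without
proof is that satisfiability of formulas in conjunctive normal form
(CNF) is $\nit{NP}$-complete \cite{cook,karp}.

\section{Repairs and Consistent Answers}

An \emph{instance} of a relational schema is a finite set of ground
atoms, called tuples, over an infinite domain of constants. A
\emph{ground literal} is a ground atom or its negation. A \emph{denial
constraint} is a sentence
$\forall\bar{x}\,\neg(A_1\wedge\dots\wedge A_m\wedge\gamma)$, with
$m\geq1$ relational atoms $A_i$ and a conjunction $\gamma$ of
comparisons among constants and variables of those atoms. A functional
dependency $X\to Y$ forbids two tuples that agree on $X$ and differ on
the attribute $Y$, so it is a denial constraint. Given a finite set
$\IC$ of constraints, an instance is \emph{consistent} if it satisfies
them all.

\begin{definition}\em
(a) A \emph{C-repair} of an instance $D$ with respect to $\IC$ is a
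consistent instance $D'$ for which
$|D\smallsetminus D'|+|D'\smallsetminus D|$ is as small as possible.
(b) For a boolean query $Q$, the problem $\nit{CQA}(Q,\IC)$ asks,
given $D$, whether $Q$ is true in every C-repair of $D$. \done
\end{definition}

Under denial constraints the empty instance is consistent, and so is
every subset of a consistent instance. If $D'$ is consistent and not
contained in $D$, then $D'\cap D$ is consistent and strictly closer to
$D$. Hence C-repairs exist, and \emph{they are exactly the consistent
subsets of $D$ of maximum size}.

\section{Complexity of CQA under C-Repairs}\label{sec:main}

We begin with the upper bound.

\begin{lemma}\label{lem:upper}\em
If $\IC$ is a finite set of denial constraints and $Q$ is a boolean
query that can be evaluated in polynomial time, then
$\nit{CQA}(Q,\IC)$ is in $\PNPlog$.
\end{lemma}

\begin{proof}
Whether $D$ has a consistent subset of size at least $k$ is an
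$\nit{NP}$ question. Binary search therefore finds the size $r$ of the
C-repairs with $O(\log|D|)$ oracle calls. With one more call, ask
whether some consistent subset of $D$ of size $r$ falsifies $Q$, and
accept iff the answer is no. \done
\end{proof}

For the lower bound, fix the relation
$R(\nit{Clause},\nit{Var},\nit{Lit})$ and the set
\[
F=\{\nit{Clause}\to\nit{Lit},\ \nit{Var}\to\nit{Lit}\}.
\]
Let $\Phi=(C_0,\dots,C_s)$ be a list of propositional clauses, in
which repetitions are allowed and are counted separately. A truth
assignment is \emph{optimal} if it satisfies as many clauses of $\Phi$
as possible. Treating numbers, variables and literals as constants,
put
\[
D_\Phi=\{R(j,v,l)\mid
  l\text{ is a literal of }C_j\text{ and }v\text{ is its variable}\}.
\]

\begin{lemma}\label{lem:table}\em
For every C-repair $D'$ of $D_\Phi$ with respect to $F$ there is an
optimal assignment $\sigma$ such that all literals in $D'$ are true
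under $\sigma$, and $D'$ has exactly one tuple for each clause that
$\sigma$ satisfies.
\end{lemma}

\begin{proof}
By $\nit{Var}\to\nit{Lit}$, no two literals in $D'$ are opposite, so
some assignment $\sigma$ makes them all true. By
$\nit{Clause}\to\nit{Lit}$, the tuples of $D'$ come from distinct
clauses, and $\sigma$ satisfies these $|D'|$ clauses. No assignment
satisfies more than $|D'|$ clauses, since picking one true literal
from each would give a consistent subset of $D_\Phi$ larger than $D'$.
Thus $\sigma$ is optimal and satisfies no further clause. \done
\end{proof}

Next we make optimal assignments carry out an oracle computation.

\begin{lemma}\label{lem:clauses}\em
Let $L\in\PNPlog$. From a word $x$ one can compute in polynomial time
a list of clauses $\Phi_x$, beginning with $C_0=z\vee\neg z$, such
that every optimal assignment makes $z$ true if $x\in L$, and false if
$x\notin L$.
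\end{lemma}

\begin{proof}
Let $M$ decide $L$ in polynomial time with $O(\log|x|)$ calls to an
oracle for CNF satisfiability. Simulate $M$ on $x$, following both
answers at every call. A run that is about to exceed the bound on time
or on calls, which can happen only after a wrong answer, is stopped
and counted as rejecting. This gives a binary tree of depth
$O(\log|x|)$, and so takes polynomial time. Each inner node $i$
carries a CNF formula $\varphi_i$, and each leaf accepts or rejects.

Rename variables so that formulas at different nodes share none. Take
a new variable $z$ and, for each inner node $i$, a new variable $y_i$,
read as ``the answer at $i$ is yes''. After $C_0$, the list $\Phi_x$
contains the following clauses.
\begin{itemize}
\item[(a)] For each inner node $i$, a group $B_i$ consisting of the
unit clause $y_i$ and, for every clause $C$ of $\varphi_i$, \emph{two}
copies of $\neg y_i\vee C$.
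\item[(b)] For each leaf, the clause $(l_1\wedge\dots\wedge l_d)\to z$
if it accepts, and $(l_1\wedge\dots\wedge l_d)\to\neg z$ if it
rejects. Here $l_1,\dots,l_d$ are the answers along the path to the
leaf: $y_i$ for yes at node $i$, and $\neg y_i$ for no.
\end{itemize}

If $y_i$ is false, exactly one clause of $B_i$ fails. If $y_i$ is
true, none fails when $\varphi_i$ is true, and at least two fail
otherwise. So the least possible number $b_i$ of failures in $B_i$ is
$0$ if $\varphi_i$ is satisfiable and $1$ if it is not. In both cases
it is attained only when $y_i$ is the correct answer.

The groups share no variables, so one assignment attains all the $b_i$
at once. Any values of the $y_i$ select exactly one leaf, and make the
clauses of the other leaves true. Setting $z$ to the verdict of the
selected leaf, we obtain an assignment with just $\sum_i b_i$ failures
in all of $\Phi_x$.

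An optimal assignment has no more failures than this, and has at least
$b_i$ in each $B_i$. It therefore attains every $b_i$ and satisfies
every clause in (b). By the first fact, its values for the $y_i$ are
the correct answers, and select the leaf that $M$ really reaches. By
the second, its value for $z$ is the verdict of that leaf. \done
\end{proof}

The two lemmas give the theorem of Lopatenko and Bertossi.

\begin{theorem}\label{thm:main}\em
CQA under C-repairs is $\PNPlog$-complete in data complexity for
denial constraints and conjunctions of ground literals. More
precisely:
\begin{itemize}
\item[(a)] $\nit{CQA}(Q,\IC)$ is in $\PNPlog$ for every finite set
$\IC$ of denial constraints and every conjunction $Q$ of ground
literals.
\item[(b)] It is $\PNPlog$-hard for the ground atom $Q=R(0,z,z)$ and
$\IC=F$. The set $F$ can be replaced by a single denial constraint.
\end{itemize}
\end{theorem}

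\begin{proof}
Part (a) is a case of Lemma~\ref{lem:upper}. For (b), let
$L\in\PNPlog$ and map $x$ to $D_{\Phi_x}$. Let $D'$ be any C-repair of
this instance, and take $\sigma$ from Lemma~\ref{lem:table}. Since
$\sigma$ satisfies the tautology $C_0$, the repair contains exactly
one of $R(0,z,z)$ and $R(0,z,\neg z)$, namely the one whose literal is
true under $\sigma$. Since $\sigma$ is optimal,
Lemma~\ref{lem:clauses} gives
\begin{equation}\label{eq:all}
R(0,z,z)\in D'\iff x\in L.
\end{equation}
This holds for every C-repair, and there is at least one. So the map
reduces $L$ to $\nit{CQA}(Q,F)$.

Finally, $F$ is equivalent to the denial constraint
\[
\forall c\,c'\,v\,v'\,l\,l'\,l''\ \neg\bigl(R(c,v,l)\wedge
R(c,v',l')\wedge R(c',v',l'')\wedge l\neq l''\bigr).
\]
Indeed, under $F$ the three atoms imply $l=l'=l''$. Conversely,
identifying the last two atoms gives $\nit{Clause}\to\nit{Lit}$, and
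identifying the first two gives $\nit{Var}\to\nit{Lit}$. \done
\end{proof}

In \cite{lb}, further graph constructions relate truth in all
C-repairs to truth in some, and positive literals to negative ones.
Here the same instance serves for all four cases.

\begin{corollary}\em
Let $Q$ be $R(0,z,z)$ or $\neg R(0,z,\neg z)$. With respect to $F$,
deciding whether $Q$ holds in every C-repair and deciding whether it
holds in some C-repair are both $\PNPlog$-complete.
\end{corollary}

\begin{proof}
The two queries agree on each C-repair of $D_{\Phi_x}$. By
(\ref{eq:all}), they hold in all of these repairs if $x\in L$, and in
none otherwise. Membership follows from Lemma~\ref{lem:upper}; for
``some'', apply it to $\neg Q$ and reverse the answer. \done
\end{proof}

\section{Conclusions}

The lower bound for CQA under C-repairs comes down to one count.
Answering no to an oracle call costs one clause. Answering yes costs
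nothing with a witness, and at least two clauses without one. A
largest consistent subset therefore answers all the calls correctly,
and the tuple it keeps for a tautology reports the result. The
logarithmic bound on the number of calls is used only to keep the tree
small enough to write down.

We have treated the static completeness theorem of \cite{lb}, and not
the results of that paper on updates or attribute-based repairs. Our
lower bound concerns one particular set of functional dependencies.
Livshits, Kimelfeld and Roy \cite{lkr} classify all such sets by the
complexity of computing a C-repair. It is natural to ask whether CQA
for ground atoms is $\PNPlog$-complete for every set on the hard side
of their classification.

\end{document}
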